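\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ve}{\varepsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Oscillation and dimension-free convergence rates for completely mixed $Z$-transformations over symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

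\begin{document}
\maketitle

\begin{abstract}
Gowda proved that a $Z$-transformation $L$ with value zero is completely mixed exactly when it is space-irreducible, and he left open the behavior of the system $dx/dt+L(x)=0$. For such $L$ over any symmetric cone, we show that the dynamics are governed by the eigenvalues of a product $\rho$ of the two optimal strategies. A given pair of strategies permits undamped oscillations if and only if these eigenvalues have even multiplicities in each simple component. The largest possible number of frequencies is a Hurwitz--Radon type number, which we compute. Our main result is quantitative and free of the dimension: it bounds the rate of convergence from below in terms of the group inverse of $L$ and a number $\delta(\rho)$ measuring how far the eigenvalues are from occurring in pairs. For complex Hermitian matrices of any order and any pair of strategies, the slowest rate among well-conditioned transformations is $\delta(\rho)$, up to an absolute constant and a factor $\log(2/\delta(\rho))$.
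\end{abstract}

\section{Introduction}

Let $\V$ be a Euclidean Jordan algebra of dimension at least two, with unit $e$ and symmetric cone $K$. We write $x\geq 0$ for $x\in K$ and $x>0$ for $x\in K^\circ$. A linear transformation $L$ on $\V$ defines a zero-sum game in which both players choose strategies from $\{x\geq 0:\langle x,e\rangle=1\}$ and the pay-off is $\langle L(x),y\rangle$ \cite{GR}. The game is {\it completely mixed} if all optimal strategies lie in $K^\circ$.

We say that $L$ is a {\it $Z$-transformation}, and write $L\in Z(K)$, if $\langle L(x),y\rangle\leq 0$ for all orthogonal $x,y\in K$. By a theorem of Schneider and Vidyasagar \cite{SV}, this means that $\exp(-tL)$ maps $K$ into itself for all $t\geq0$. Finally, $L$ is {\it space-irreducible} if it leaves invariant the span of no face other than $\{0\}$ and $K$. This notion of Gowda \cite{G} is equivalent to an earlier one of Elsner \cite{El}. Our starting point is the following.

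\begin{theorem}\label{gowda}(\cite{G}, Theorems 1.1 and 3.3)
{\it For $L\in Z(K)$, the following are equivalent:
\begin{itemize}
\item[$(a)$] $L$ has value zero and is space-irreducible.
\item[$(b)$] $L$ has value zero and is completely mixed.
\item[$(c)$] There are strategies $\ox,\oy>0$ with $\ker L=\R\,\ox$ and $L^T(\oy)=0$.
\end{itemize}
In this case, $(\ox,\oy)$ is the only optimal strategy pair.}
\end{theorem}

Let $Z(\ox,\oy)$ be the set of all $L\in Z(K)$ that satisfy $(c)$ for a given pair of strategies. When the value of a $Z$-transformation is positive, every solution of
\begin{equation}\label{ode}
\frac{dx}{dt}+L(x)=0
\end{equation}
tends to zero. The case of value zero is posed in the introduction of \cite{G}, and Section 2 of that paper also asks when space-irreducibility of $L$ implies cone-irreducibility of $\exp(-L)$. For $L\in Z(\ox,\oy)$, the only possible limit of $\exp(-tL)$ is the projection $\Pi(x):=\langle \oy,x\rangle\,\ox/\langle\ox,\oy\rangle$. So the question is:
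\begin{center}
{\it When does $\exp(-tL)$ converge to $\Pi$, and how fast?}
\end{center}
Every space-irreducible $Z$-transformation acquires value zero after a multiple of the identity is subtracted. The question therefore covers all irreducible positive semigroups on symmetric cones.

For $Z$-matrices, convergence always holds by the Perron--Frobenius theorem. It also holds for completely positive semigroups on complex matrices; see \cite{EH} and, for a recent account, \cite{FG}. It fails for a rotation of the cone of $2\times2$ real positive semidefinite matrices (\cite{G}, Example 4.4). We find that the obstruction can be read off from the game. With $P_a$ denoting the quadratic representation of $a$, put
\begin{equation}\label{rho}
\rho:=P_{\ox^{1/2}}(\oy)\big/\langle\ox,\oy\rangle .
\end{equation}
For matrices, the eigenvalues of $\rho$ are those of the product $\ox\,\oy$, scaled to have sum one. If $\V$ is simple and these eigenvalues are $p_1\geq\cdots\geq p_r$, we set $p_{r+1}=0$ and
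\begin{equation}\label{delta}
\delta(\rho):=\sum_{i=1}^{\lceil r/2\rceil}\big(\sqrt{p_{2i-1}}-\sqrt{p_{2i}}\big)^2 .
\end{equation}
For general $\V$, we add these sums over the components of $\rho$ in the simple ideals. Thus $0\leq\delta(\rho)\leq1$. We prove the following.

\begin{itemize}
\item {\it All $L\in Z(\ox,\oy)$ generate convergent semigroups if and only if $\delta(\rho)>0$. More precisely, $k$ undamped frequencies can occur if and only if $\rho$ commutes with $2k$ anticommuting symmetries, and this is a divisibility condition on the multiplicities of $\rho$} (Theorem \ref{exact}).

\item {\it Space-irreducibility of $L$ implies cone-irreducibility of $\exp(-L)$ for all $L\in Z(K)$ if and only if $\V$ has a simple ideal of odd rank} (Corollary \ref{odd}).

\item {\it Let $\tau$ be the norm of the inverse of $L$ on its range. Then $\exp(-tL)$ converges at a rate at least
$$\frac{\kappa\,m}{\tau\log(2/m)},\qquad m=\min\{\delta(\rho),\lambda_{\max}(\rho)^4\},$$
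where $\kappa>0$ is an absolute constant.} One may also replace $\lambda_{\max}(\rho)$ by $1/(\tau\|L\|)$ (Theorem \ref{main}).

\item {\it On complex Hermitian matrices of any order, the dependence on $\delta(\rho)$ is optimal, up to the logarithm, for every pair of strategies} (Theorem \ref{sharp}).
\end{itemize}

We now describe the closest earlier work. The Jordan algebra structure of the non-decaying part of a unital positive map is known for operator algebras; see Effros and St{\o}rmer \cite{ES}, who also study positive projections onto spin factors, and St{\o}rmer \cite{St}. {\L}uczak \cite{Lu1,Lu2} showed that Frobenius theory fails for maps that are merely positive, and described the peripheral eigenvectors of ergodic semigroups. Idel \cite{Id} used Jordan algebras, including spin factors, to study peripheral spectra of positive maps on complex matrices. The first part of Proposition \ref{structure} adapts these ideas, and its last assertion is akin to the trace theorem for ergodic actions in \cite{HLS}. What Section 3 adds is the exact criterion in terms of the strategies, for all symmetric cones.

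Those works do not give rates. For Markov chains, Chatterjee \cite{Ch} compared the mixing time with the $L^2$-norm of the inverse of the generator; see \cite{EL,Xu} for recent developments for Markov processes. On symmetric cones, no estimate of that kind can ignore $\delta(\rho)$. We know of no earlier counterpart of Theorems \ref{main} and \ref{sharp}.

\section{Preliminaries}

\subsection{Euclidean Jordan algebras}
Our general references are \cite{FK,HS}. We use the inner product $\langle x,y\rangle=\tr(x\circ y)$, with norm $\|x\|_2$. The symbol $\|x\|$ denotes the spectral norm, and $\lambda(x)$ is the decreasing vector of eigenvalues. We write $L_a(x)=a\circ x$ and $P_a=2L_a^2-L_{a^2}$. For an idempotent $c$, $\V(c,\alpha)$ is the $\alpha$-eigenspace of $L_c$.

A linear map is {\it positive} if it preserves the cones, and {\it unital} if it preserves the units. A {\it state} is a positive functional with value one at $e$. We identify $\rho$ with the state $\rho(x)=\langle\rho,x\rangle$. The following facts are standard.

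\begin{itemize}
\item[(J1)] Each $P_a$ is positive, $P_{P_b(a)}=P_bP_aP_b$, and $\|x\circ y\|\leq\|x\|\,\|y\|$. Inversion reverses the order on $K^\circ$. Unital positive maps are contractions for the spectral norm.

\item[(J2)] We have $\|\lambda(x)-\lambda(y)\|_2\leq\|x-y\|_2$ \cite{Ba}, and $x\leq y$ implies $\lambda(x)\leq\lambda(y)$ \cite{Hi}.

\item[(J3)] Let $s$ be a {\it symmetry}, that is, $s^2=e$, and let $c=(e+s)/2$. Then $P_s$ is an involutive algebra automorphism, equal to $I$ on $\V(c,1)+\V(c,0)$ and to $-I$ on $\V(c,\frac12)$. We have $P_s(x)=x$ if and only if $L_s$ and $L_x$ commute.

\item[(J4)] The subalgebra $\J$ generated by $e$ and two further elements is isomorphic to a unital subalgebra of the algebra $\mathcal H^N$ of complex Hermitian matrices of some order $N$. This follows from the Shirshov--Cohn theorem and the classification of simple algebras. The order and spectral norm of $\J$ agree with those of $\V$ and $\mathcal H^N$. By self-duality, the orthogonal projections $\V\to\J$ and $\mathcal H^N\to\J$ are unital and positive.
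\end{itemize}

A {\it spin system} is a family of symmetries $s_i$ with $s_i\circ s_j=0$ for $i\neq j$. Note that then $P_{s_i}(s_j)=-s_j$ for $i\neq j$.

We also need the Jordan forms of the inequalities of Kadison \cite{Ka} and Choi \cite{Cho}.

\begin{lemma}\label{KC}
{\it If $\Phi$ is unital and positive on $\V$, then for $x\in\V$ and $y>0$,
$$\Phi(x^2)\geq\Phi(x)^2\quad\mbox{and}\quad \Phi\big(P_x(y^{-1})\big)\geq P_{\Phi(x)}\big(\Phi(y)^{-1}\big).$$}
\end{lemma}

\begin{proof}
Let $x=\sum\lambda_ic_i$ be a spectral decomposition. Then
$\Phi(x^2)-\Phi(x)^2=\sum_iP_{\lambda_ie-\Phi(x)}(\Phi(c_i))\geq0$.
Apply this to the unital map $P_{\Phi(y)^{-1/2}}\,\Phi\,P_{y^{1/2}}$ and the element $P_{y^{-1/2}}(x)$. By (J1), the result is the second inequality.
\end{proof}

\subsection{$Z$-transformations with value zero}
Let $L\in Z(\ox,\oy)$. We measure vectors and operators by the norm
$\|x\|_{\ox}=\min\{\alpha\geq0:-\alpha\ox\leq x\leq\alpha\ox\}$, and we let $\tau=\tau(L)$ be the smallest number such that
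\begin{equation}\label{tau}
\|x-\Pi(x)\|_{\ox}\leq\tau\,\|L(x)\|_{\ox}\qquad(x\in\V).
\end{equation}
Thus $\tau$ is the norm, on the range of $L$, of the group inverse obtained in \cite{G}, Corollary 3.4. Clearly $\tau\|L\|\geq1$.

Replacing $L$ by the similar transformation $P_{\ox^{-1/2}}LP_{\ox^{1/2}}\in Z(K)$, we may assume in all proofs that
\begin{equation}\label{normal}
\ker L=\R\,e,\qquad L^T(\rho)=0,\qquad \Pi(x)=\rho(x)\,e,
\end{equation}
with $\rho$ as in (\ref{rho}). The norm $\|\cdot\|_{\ox}$ then becomes the spectral norm. Conversely, every $L\in Z(K)$ satisfying (\ref{normal}) arises in this way.

Under (\ref{normal}), the maps $\Phi_t:=\exp(-tL)$, $t\geq0$, are unital and positive, and $\rho\circ\Phi_t=\rho$. Since they are contractions, all eigenvalues of $L$ have nonnegative real part, and those on the imaginary axis are semisimple. We write the nonzero imaginary eigenvalues, with multiplicity, as $\pm i\omega_1,\ldots,\pm i\omega_k$ and call $\omega_1,\ldots,\omega_k>0$ the {\it frequencies} of $L$. So $\Phi_t\to\Pi$ if and only if $k=0$.

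\section{Undamped oscillations}

\begin{proposition}\label{structure}
{\it Let $L\in Z(K)$ satisfy (\ref{normal}) and have frequencies $\omega_1,\ldots,\omega_k$, where $k\geq1$. Let $\B$ be the real invariant subspace belonging to the eigenvalues on the imaginary axis. Then $\B$ is spanned by $e$ and a spin system $s_1,\ldots,s_{2k}$ such that
\begin{equation}\label{rot}
L(s_{2j-1})=-\omega_js_{2j},\qquad L(s_{2j})=\omega_js_{2j-1}\qquad(1\leq j\leq k).
\end{equation}
Moreover, $P_{s_i}(\rho)=\rho$ for all $i$.}
\end{proposition}

\begin{proof}
Let $E$ be the spectral projection onto $\B$. Choose $t_n\to\infty$ with $e^{it_n\omega_j}\to1$ for all $j$. Then $\Phi_{t_n}\to E$, so $E$ is unital and positive and $\rho\circ E=\rho$.

Let $x\in\B$. By Lemma \ref{KC}, $\rho(\Phi_t(x)^2)$ is nonincreasing in $t$. It tends to $\rho(x^2)$ along $(t_n)$, so it is constant. Since $\rho>0$, this forces $\Phi_t(x^2)=\Phi_t(x)^2$, and in the limit $E(x^2)=x^2$. Hence $\B$ is a subalgebra on which the $\Phi_t$ are automorphisms and $L$ is a derivation.

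We show that $\B$ has rank two. Let $\omega$ be the largest frequency, and let $z=u+iv\neq0$ satisfy $L(z)=i\omega z$ in the complexification of $\B$. Then $L(z^2)=2i\omega z^2$, so $z^2=0$. That is, $u^2=v^2$ and $u\circ v=0$. Also, $L(z\circ\overline z)=0$, so $u^2+v^2\in\R\,e$. After scaling, $u,v$ is a spin system. Put
$$\mathcal C:=\{x\in\B:P_u(x)=P_v(x)=x\}=\{x\in\B:(P_u+P_v)(x)=2x\}.$$
The map $\Phi_t$ rotates the pair $(u,v)$, and $P_u+P_v$ is unchanged by such a rotation. So $\mathcal C$ is invariant under $L$.

Suppose $\mathcal C\neq\R\,e$. Then its complexification contains an eigenvector $x$ with eigenvalue $i\omega'$, $\omega'>0$. As $\omega+\omega'$ is not a frequency, $z\circ x=0$, that is, $u\circ x=-i\,v\circ x$. Applying $P_u$ gives $u\circ x=i\,v\circ x$. Thus $u\circ x=0$ and $P_u(x)=-x$, a contradiction. So $\mathcal C=\R\,e$.

Now let $c=(e+u)/2$ and $x\in\B(c,1)$. Then $P_v(x)\in\B(c,0)$ and $x+P_v(x)\in\mathcal C$, whence $x\in\R\,c$. Therefore $c$ and $e-c=P_v(c)$ are primitive in $\B$, and $\B$ has rank two.

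Both $\rho$ and the trace of $\B$ vanish on the hyperplane $L(\B)$ of $\B$. So each $x\in L(\B)$ has opposite eigenvalues in $\B$, and $x^2=\rho(x^2)e$. It follows that every basis of $L(\B)$ which is orthonormal for the form $\rho(x\circ y)$ is a spin system. As $L$ is skew for this form, such a basis can be chosen to satisfy (\ref{rot}).

Finally, let $s=s_i$. The form $Q(x,y)=E(x\circ y)-E(x)\circ E(y)$ satisfies $Q(x,x)\geq0$ and $Q(s,s)=0$. By the Cauchy--Schwarz inequality, $Q(s,x)=0$ for all $x\in\V$. Hence $E$ commutes with $L_s$, and so with $P_s$. On $\B$, the map $P_s$ fixes $e$ and sends each $s_j$ to $\pm s_j$, so it preserves $\rho$ there. Consequently,
$\rho(P_sx)=\rho(EP_sx)=\rho(P_sEx)=\rho(Ex)=\rho(x)$ for all $x\in\V$.
\end{proof}

For $k\geq1$, define numbers $n_\F(k)$ by the following table, in which $\HH$ denotes the quaternions.
$$\begin{array}{c|ccc}
 & \F=\R & \F=\C & \F=\HH\\ \hline
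k\equiv0,1\pmod 4 & 2^k & 2^k & 2^k\\
k\equiv2,3\pmod 4 & 2^{k+1} & 2^k & 2^{k-1}
\end{array}$$

\begin{theorem}\label{exact}
{\it Let $\ox,\oy>0$ be strategies and $k\geq1$. The following are equivalent:
\begin{itemize}
\item[$(i)$] Some $L\in Z(\ox,\oy)$ has at least $k$ frequencies.
\item[$(ii)$] Any $k$ positive numbers form the list of frequencies of some $L\in Z(\ox,\oy)$.
\item[$(iii)$] $\V$ has a spin system $s_1,\ldots,s_{2k}$ with $P_{s_i}(\rho)=\rho$ for all $i$.
\item[$(iv)$] Each simple ideal of $\V$, with its component $\rho'$ of $\rho$, is of one of two kinds:
\begin{itemize}
\item an algebra of Hermitian matrices over $\F=\R$, $\C$ or $\HH$, where $n_\F(k)$ divides the multiplicity of every eigenvalue of $\rho'$;
\item a Jordan spin algebra of dimension at least $2k+1$, where $\rho'$ is a multiple of the unit.
\end{itemize}
\end{itemize}
In particular, $\exp(-tL)\to\Pi$ for all $L\in Z(\ox,\oy)$ if and only if $\delta(\rho)>0$.}
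\end{theorem}

\begin{proof}
The implication $(ii)\Rightarrow(i)$ is trivial, and $(i)\Rightarrow(iii)$ follows from Proposition \ref{structure}.

$(iii)\Rightarrow(ii)$: We have $\rho(s_i)=\rho(P_{s_j}s_i)=-\rho(s_i)$ for $j\neq i$. So $e,s_1,\ldots,s_{2k}$ are orthonormal for the inner product $\rho(x\circ y)$. The corresponding orthogonal projection onto their span $\B$ is
$$E(x)=\rho(x)e+\sum_i\rho(s_i\circ x)s_i .$$
If $\sum\alpha_i^2=1$, then $s=\sum\alpha_is_i$ is a symmetry and $L_s$ commutes with $L_\rho$. Hence $\rho\pm s\circ\rho\geq0$, and $|\rho(s\circ x)|\leq\rho(x)$ for $x\geq0$. This shows that $E$ is positive.

Given $\omega_1,\ldots,\omega_k>0$, put $D=\sum_j\omega_j[L_{s_{2j-1}},L_{s_{2j}}]$. This is a derivation of $\V$, and it acts on the $s_i$ as in (\ref{rot}). Moreover, $D^T=-D$, and $D(\rho)=0$ because $s_i\circ(\rho\circ s_j)=\rho\circ(s_i\circ s_j)=0$ for $i\neq j$. Thus $D$ is skew for the form $\rho(x\circ y)$. It preserves $\B$, so it commutes with $E$.

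Now $L:=D+I-E$ belongs to $Z(K)$, since $D$ generates automorphisms and $E$ is positive. It equals $D$ on $\B$ and $D+I$ on $\ker E$. So it satisfies (\ref{normal}) and has exactly the prescribed frequencies.

$(iii)\Leftrightarrow(iv)$: We may assume that $\V$ is simple. Let $f$ run over the spectral idempotents of the distinct eigenvalues of $\rho$. By (J3), a symmetry $s$ satisfies $P_s(\rho)=\rho$ if and only if $s\in\bigoplus_f\V(f,1)$. Hence $(iii)$ says that each $\V(f,1)$ contains a spin system of size $2k$.

An algebra with such a system has even rank, because $P_{s_2}$ exchanges the idempotents $(e\pm s_1)/2$. This excludes the exceptional algebra, which has rank three. In a spin algebra it forces $f=e$, and the spin systems of size $2k$ are then, up to normalization, the orthonormal families of that size in the trace-zero hyperplane.

In the remaining cases, $\V(f,1)$ is the algebra of Hermitian matrices over $\F$ of order $\tr f$. A spin system of size $2k$ in it makes $\F^{\tr f}$ a module over the real Clifford algebra with $2k$ generators of square $+1$. Conversely, any such module gives a spin system, after an inner product is averaged over the finite group generated by the generators. This Clifford algebra is $M_{2^k}(\R)$ for $k\equiv0,1\pmod4$ and $M_{2^{k-1}}(\HH)$ for $k\equiv2,3\pmod4$ (\cite{LM}, Chapter I, Section 4). Its modules over $\F$ therefore have as dimensions exactly the multiples of $n_\F(k)$.

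For $k=1$, condition $(iv)$ says that all multiplicities in each simple ideal are even. As $\rho>0$, this means $\delta(\rho)=0$.
\end{proof}

\begin{example}
On complex Hermitian matrices, the largest number of frequencies is the exponent of $2$ in the greatest common divisor of the multiplicities of the eigenvalues of $\ox\,\oy$. On real symmetric matrices of orders $2,4,8,16,32$, with $\ox$ and $\oy$ scalar, it is $1,1,2,4,5$, respectively.
\end{example}

The next result answers the question raised before Corollary 2.10 of \cite{G}. Recall that a positive map is {\it cone-irreducible} if $\{0\}$ and $K$ are its only invariant faces or, equivalently, if it has no eigenvector on the boundary of $K$.

\begin{corollary}\label{odd}
{\it The following are equivalent:
\begin{itemize}
\item[$(a)$] $\V$ has a simple ideal of odd rank.
\item[$(b)$] $\exp(-tL)$ converges for every space-irreducible $L\in Z(K)$ with value zero.
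\item[$(c)$] $\exp(-tL)$ maps $K\setminus\{0\}$ into $K^\circ$ for every space-irreducible $L\in Z(K)$ and every $t>0$.
\item[$(d)$] $\exp(-L)$ is cone-irreducible for every space-irreducible $L\in Z(K)$.
\end{itemize}}
\end{corollary}

\begin{proof}
$(a)\Rightarrow(b)$: Under $(a)$, we have $\delta(\rho)>0$ for all $\rho>0$.

$(b)\Rightarrow(c)$: The least real part $\alpha$ of an eigenvalue of $L$ is an eigenvalue of both $L$ and $L^T$, with eigenvectors in $K$ \cite{SV}. So $L-\alpha I$ has value zero, and we may assume (\ref{normal}). Let $0\neq x\geq0$. The analytic function $\det\Phi_t(x)$ is positive for large $t$, hence for all small $t>0$. Since each $\Phi_t$ preserves $K^\circ$, we get $\Phi_t(x)>0$ for all $t>0$.

$(c)\Rightarrow(d)$: This is clear.

$(d)\Rightarrow(a)$: If all simple ideals have even rank, apply Theorem \ref{exact} with $\rho=e/\tr e$, $k=1$ and $\omega_1=2\pi$. Then $\exp(-L)$ fixes the boundary point $e+s_1$.
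\end{proof}

\noindent{\bf Remarks.} The countable set of exceptional times in Elsner's theorem (\cite{G}, Theorem 2.9) can now be described exactly. Under (\ref{normal}), any eigenvector of $\Phi_t$ in $K$ has eigenvalue one, since $\rho\circ\Phi_t=\rho$. By Proposition \ref{structure}, $\Phi_t$ therefore fails to be cone-irreducible precisely when $t\omega_j\in2\pi\mathbb Z$ for some $j$, in which case it fixes $e+s_{2j}$.

\section{The rate of convergence}

We come to our main result.

\begin{theorem}\label{main}
{\it There is an absolute constant $\kappa>0$ with the following property. Let $\V$ be any Euclidean Jordan algebra and $L\in Z(\ox,\oy)$, and suppose $\delta(\rho)>0$. Put
$$\mu=\max\Big\{\lambda_{\max}(\rho),\frac1{\tau\|L\|}\Big\},\qquad m=\min\{\delta(\rho),\mu^4\},\qquad g=\frac{\kappa\,m}{\tau\log(2/m)} .$$
Then every nonzero eigenvalue of $L$ has real part greater than $g$, and
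$$\|\exp(-tL)-\Pi\|\leq\frac{4\|L\|}{g}\,e^{-gt}\qquad(t\geq0).$$}
\end{theorem}

The two terms in $m$ come from two kinds of slowly damped modes. A mode may resemble a pair of anticommuting symmetries, and then the eigenvalues of $\rho$ must nearly pair up. Otherwise its square resembles a multiple of a unitary. The system then runs like a clock through many distinguishable states, and $\mu$ must be small.

\subsection{An inequality for pencils}
The function $\delta$ is defined on all of $K$ by (\ref{delta}). It enters the proof through the following lemma.

\begin{lemma}\label{pencil}
{\it Let $u,v,w\in\V$ satisfy $u\cos\theta+v\sin\theta\leq w$ for all $\theta$. Then
$$\delta(w^2)\leq7\,\big(2\|w\|_2^2-\|u\|_2^2-\|v\|_2^2\big).$$}
\end{lemma}

\begin{proof}
Both sides are additive over the simple ideals, so let $\V$ be simple of rank $r$. Put $x=x(\theta)=u\cos\theta+v\sin\theta$. Then $\pm x\leq w$, and in particular $w\geq0$. The function $\Delta(\theta)=\|w\|_2^2-\|x(\theta)\|_2^2$ has period $\pi$ and mean $\overline\Delta=\|w\|_2^2-\frac12(\|u\|_2^2+\|v\|_2^2)$. Writing $x=x^+-x^-$ and $|x|=x^++x^-$, we have
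$$\langle w,|x|\rangle-\|x\|_2^2=\langle w-x,x^+\rangle+\langle w+x,x^-\rangle\geq0.$$
Hence
\begin{equation}\label{abs}
\|w-|x(\theta)|\|_2^2\leq\Delta(\theta).
\end{equation}

By (J2), $\lambda(\theta):=\lambda(x(\theta))$ is Lipschitz. The number of distinct eigenvalues of $x(\theta)$ is the dimension of the span of its powers, so it is constant off a discrete set of $\theta$. Off that set, the distinct eigenvalues $\alpha_j$ and their spectral idempotents $c_j$ are differentiable. Since $c_j'\in\V(c_j,\frac12)$ is orthogonal to $x$, we have $\alpha_j'\tr c_j=\langle x',c_j\rangle$.

Pair the inequality $x\cos\phi+x'\sin\phi=x(\theta+\phi)\leq w$ with $c_j$ and maximize over $\phi$. This gives
$$\alpha_j^2+\alpha_j'^{\,2}\leq\big(\langle w,c_j\rangle/\tr c_j\big)^2 .$$
Multiply by $\tr c_j=\|c_j\|_2^2$ and sum over $j$. By Bessel's inequality, $\|\lambda'(\theta)\|_2^2\leq\Delta(\theta)$. Therefore
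\begin{equation}\label{half}
\|\lambda(\theta+\pi)-\lambda(\theta)\|_2\leq\pi\,\overline\Delta^{1/2}\quad\mbox{for all }\theta .
\end{equation}

Fix $\theta$ with $\Delta(\theta)\leq\overline\Delta$. As $x(\theta+\pi)=-x(\theta)$, the vector $\xi=\frac12(\lambda(\theta)+\lambda(\theta+\pi))$ satisfies $\xi_i=-\xi_{r+1-i}$. So the decreasing rearrangement of $(|\xi_i|)$ consists of equal pairs, followed by a zero when $r$ is odd. By (\ref{abs}), (\ref{half}) and (J2), it lies within distance $(1+\pi/2)\overline\Delta^{1/2}$ of $\lambda(w)$. Hence $\delta(w^2)\leq2(1+\pi/2)^2\,\overline\Delta\leq14\,\overline\Delta$.
\end{proof}

\subsection{Approximate eigenvectors}
For $z=a+ib$ in the complexification of $\V$, put
$$a_\theta:=\operatorname{Re}(e^{-i\theta}z)=a\cos\theta+b\sin\theta,\qquad \nn z:=\max_\theta\|a_\theta\| .$$
This is a complex norm, and complexifying a real operator does not change its norm.

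\begin{proposition}\label{key}
{\it There is an absolute constant $C_0\geq1$ such that the following holds. Let $L\in Z(K)$ satisfy (\ref{normal}). Suppose that $z\neq0$, $\rho(z)=0$ and $\nn{L(z)-i\omega z}\leq\gamma\nn z$ for some $\omega\in\R$. Then
$$\min\{\delta(\rho),\mu^4\}\leq C_0\,(n\gamma\tau+2^{-n})\qquad(n=1,2,\ldots).$$}
\end{proposition}

\begin{proof}
Put $\ve=n\gamma\tau+2^{-n}$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute. We may assume that $\ve$ is smaller than any convenient absolute constant. Write $z=a+ib$ and define
$$q:=a^2+b^2,\qquad\Psi:=P_a+P_b .$$
Both are unchanged when $z$ is multiplied by a number of modulus one. We scale $z$ so that $\|q\|=1$. Then $\nu:=\nn z$ satisfies $\frac12\leq\nu^2\leq1$.

\medskip\noindent{\it Step 1: Averaging.}
By (\ref{tau}), $\nu\leq\tau(|\omega|+\gamma)\nu$, so $|\omega|\geq1/(2\tau)$. Choose an integer multiple $\ell$ of $2\pi/|\omega|$ with $4\tau\leq\ell\leq17\tau$. Let $T$ be the sum of $n$ independent random variables, each uniform on $[0,\ell]$. Then $\omega T$ is uniform modulo $2\pi$. Put
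$$M:=\Ex\,\Phi_T=M_1^n,\quad\mbox{where}\quad M_1=\frac1\ell\int_0^\ell\Phi_t\,dt .$$
Since $LM_1=(I-\Phi_\ell)/\ell$, (\ref{tau}) gives $\|M_1x\|\leq\frac12\|x\|$ whenever $\rho(x)=0$. Hence
\begin{equation}\label{mix}
\|M(x)-\rho(x)e\|\leq2\ve\|x\|\qquad(x\in\V).
\end{equation}
From now on, $t$ ranges over $[0,n\ell]$. Integrating the derivative of $e^{i\omega t}\Phi_t(z)$ gives $\nn{\Phi_t(z)-e^{-i\omega t}z}\leq\gamma t$. Thus
\begin{equation}\label{phase}
\|\Phi_t(a_\theta)-a_{\theta+\omega t}\|\leq17\ve\quad\mbox{for all }\theta .
\end{equation}

\medskip\noindent{\it Step 2: The defect $e-q$ is small.}
Let $d_j:=\Psi^j(e-q)$ and $d:=d_0+\cdots+d_4$. As $\Psi$ is positive and $\Psi(e)=q\leq e$, we have $0\leq d_j\leq e$. We claim that
\begin{equation}\label{defect}
\rho(d)=O(\ve)\quad\mbox{and}\quad\Phi_t(d)\leq C(d+\ve e).
\end{equation}
By (\ref{phase}) and (J1), the operator $P_{\Phi_t(a)}+P_{\Phi_t(b)}$ is within $O(\ve)$ of $\Psi$. So Lemma \ref{KC} gives
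\begin{equation}\label{choi}
\Phi_t\Psi(y^{-1})\geq\Psi\big(\Phi_t(y)^{-1}\big)-C\ve e\qquad(y\geq e).
\end{equation}
Taking $y=e$ yields $\Phi_t(d_0)\leq d_0+C\ve e$. Averaging and using (\ref{mix}), we get $\rho(d_0)e\leq d_0+C\ve e$. The smallest eigenvalue of $d_0$ is zero, so $\rho(d_0)=O(\ve)$.

Next, let $0\leq x\leq e$ and take $y=(e-x/2)^{-1}$. Then $e\leq y\leq e+x$, so $\Phi_t(y)^{-1}\geq2e-\Phi_t(y)\geq e-\Phi_t(x)$. Since $\Phi_t(q)\leq e$, (\ref{choi}) gives
$$\Phi_t\Psi(x)\leq2\,\Psi\Phi_t(x)+2d_0+C\ve e .$$
Averaging, applying $\rho$ and using (\ref{mix}), we also get $\rho(\Psi x)\leq2\rho(x)+O(\ve)$. Applying these two inequalities successively to $x=d_0,\ldots,d_3$ proves (\ref{defect}).

\medskip\noindent{\it Step 3: A matrix model.}
Let $\J$ be the subalgebra generated by $e,a,b$, and regard it as a subalgebra of $\mathcal H^N$ by (J4). A functional on $\V$ is transferred to complex matrices by restricting it to $\J$, composing with the projection $\mathcal H^N\to\J$, and extending complex-linearly. This preserves positivity, and we keep the same symbol. For matrices, $\|\cdot\|$ is the operator norm.

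Call a state $\varphi$ {\it good} if $\varphi(d)=O(\ve)$. If $U$ is a word of length $j\leq4$ in $a$ and $b$, then $Ud_0U^*\leq d_j$, because $d_j$ is the sum of all such products. By the Cauchy--Schwarz inequality, $\varphi(Ud_0U'^*)=O(\ve)$ for every good state $\varphi$ and all words $U,U'$ of length at most four.

We write $X\equiv X'$ if $X-X'$ is a linear combination of these products $Ud_0U'^*$ with coefficients $O(1)$. Then $\varphi(X)=\varphi(X')+O(\ve)$ for good $\varphi$. For example,
$$z^*z+zz^*=2q\equiv2e.$$
Put $\sigma:=\|z\|^2$, so that $\sigma\leq2$. We distinguish two cases.

\medskip\noindent{\it Step 4: If $\sigma\geq3/2$, then $\delta(\rho)=O(\ve)$.}
Define
$$f(\alpha):=\frac{\alpha+\sigma-2}{2\sigma-2},\qquad u:=\sigma^{-1/2}\,z\,f(z^*z).$$
Since $zz^*z=2z\circ(z\circ z^*)-z^2\circ z^*$, we have $u=u_1+iu_2$ with $u_1,u_2\in\J$. Also $\|u\|\leq1$, because $|f|\leq1$ on $[0,\sigma]$.

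The matrices $p=e-f(z^*z)$ and $p'=e-f(zz^*)$ are positive semidefinite, and $p+p'=e+d_0/(\sigma-1)$. Therefore
$$u^*u+uu^*\leq f(z^*z)^2+f(zz^*)^2\equiv e-2\,(pp'p+p'pp')\leq e .$$
Since $\rho$ is good, it follows that
\begin{equation}\label{usmall}
\rho(u_1^2+u_2^2)\leq\tfrac12+O(\ve).
\end{equation}
Next, $\alpha(4-f(\alpha^2))$ increases from $0$ to $3\sqrt\sigma$ on $[0,\sqrt\sigma]$, because its derivative is at least $4-(4\sigma-2)/(2\sigma-2)\geq0$. By the singular value decomposition of $z$,
\begin{equation}\label{three}
\|4\sigma^{-1/2}z-u\|\leq3 .
\end{equation}

Choose unit vectors $\xi,\xi'\in\C^N$ with $z\xi=\sqrt\sigma\,\xi'$. On $\J$, define
$$\varphi_0(x)=\tfrac12(\xi^*x\xi+\xi'^*x\xi'),\qquad\psi_0(x)=\xi'^*x\xi,$$
and extend both to $\V$ through the projection $\V\to\J$. Then $\varphi_0$ is a state, $|\psi_0(x)|\leq\varphi_0(x)$ for $x\geq0$, and $\psi_0(z)=\sqrt\sigma$. Put
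$$\varphi:=\varphi_0\circ M,\qquad\psi:=\Ex\big[e^{i\omega T}\psi_0\circ\Phi_T\big].$$
Again $|\psi(x)|\leq\varphi(x)$ for $x\geq0$, and $\psi(z)=\sqrt\sigma+O(\ve)$ by (\ref{phase}).

By the spectral theorem, $|\psi|\leq1$ on unitary matrices. Every contraction is an average of two unitaries, so $|\psi(X)|\leq\|X\|$ for all matrices $X$. Now (\ref{three}) gives
$$\operatorname{Re}\psi(u)\geq4-3-O(\ve)=1-O(\ve).$$

Identify $\varphi$ with an element of $\V$, and let $\widetilde\rho:=\rho+(\varphi-\rho)^+$. Then $\widetilde\rho\geq\varphi$ and $\widetilde\rho\geq\rho$, and $\tr(\widetilde\rho-\rho)\leq2\ve$ by (\ref{mix}). Write $\psi(x)=\langle\eta_1,x\rangle-i\langle\eta_2,x\rangle$ on $\V$. Then $\eta_1\cos\theta+\eta_2\sin\theta\leq\widetilde\rho$ for all $\theta$. With $w=\widetilde\rho^{\,1/2}$ and $v_j=P_{w^{-1/2}}(\eta_j)$, this becomes
$$v_1\cos\theta+v_2\sin\theta\leq w .$$
The Peirce decomposition relative to a Jordan frame of $w$ shows that
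$\|P_{w^{1/2}}(x)\|_2^2=\langle P_w(x),x\rangle\leq\langle w^2,x^2\rangle$ for all $x$. Hence, by (\ref{usmall}),
$$1-O(\ve)\leq\operatorname{Re}\psi(u)=\sum_{j=1}^2\langle v_j,P_{w^{1/2}}(u_j)\rangle\leq\big(\|v_1\|_2^2+\|v_2\|_2^2\big)^{1/2}\big(\tfrac12+O(\ve)\big)^{1/2}.$$
So $\|v_1\|_2^2+\|v_2\|_2^2\geq2-O(\ve)$, while $\|w\|_2^2\leq1+2\ve$. Lemma \ref{pencil} gives $\delta(\widetilde\rho)=O(\ve)$.

In each simple ideal, the ordered eigenvalues $\widetilde p_i$ of $\widetilde\rho$ and $p_i$ of $\rho$ satisfy $\widetilde p_i\geq p_i$ by (J2). Summing over all ideals, we get $\sum(\sqrt{\widetilde p_i}-\sqrt{p_i})^2\leq\tr(\widetilde\rho-\rho)\leq2\ve$. Therefore $\delta(\rho)=O(\ve)$.

\medskip\noindent{\it Step 5: If $\sigma<3/2$, then $\mu^4=O(\ve)$.}
Choose $\theta$ and a state $\varphi_0$ with $\varphi_0(a_\theta)=\nu$. By (\ref{mix}) and (\ref{defect}), $\Ex\,\varphi_0(\Phi_Td)=O(\ve)$. So $\varphi:=\varphi_0\circ\Phi_{t_0}$ is good for some $t_0\in[0,n\ell]$. By (\ref{phase}), after multiplying $z$ by a number of modulus one, we have $\varphi(a_0)\geq\nu-17\ve$. Put $\varphi_t:=\varphi\circ\Phi_t$. By (\ref{defect}) and (\ref{phase}), uniformly in $t\in[0,n\ell]$,
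\begin{equation}\label{orbit}
\varphi_t\mbox{ is good}\quad\mbox{and}\quad\varphi_t(a_{-\omega t})\geq\nu-34\ve .
\end{equation}
Define elements of $\J$ by
$$h_\theta:=\nu^2e-a_\theta^2,\qquad x_\theta:=a_\theta^2-a_{\theta+\pi/2}^2,\qquad y_\theta:=2\,a_\theta\circ a_{\theta+\pi/2}.$$
Then $0\leq h_\theta\leq e$, $\|x_\theta\|\leq1$, $\|y_\theta\|\leq1$ and $x_\theta+iy_\theta=e^{-2i\theta}z^2$. Let $R:=2\nu^2-1\in[0,1]$. We shall show that $z^2$ is concentrated near the point $Re^{-2i\omega t}$ in the state $\varphi_t$.

Fix $t$, and write $h,x,y$ for the above elements at $\theta=-\omega t$. Since $h\leq2(\nu e-a_\theta)$, (\ref{orbit}) gives $\varphi_t(h)=O(\ve)$. As $x-Re=d_0-2h$, it follows that
\begin{equation}\label{xvar}
\varphi_t\big((x-Re)^2\big)=O(\ve).
\end{equation}
To estimate $y$, note that
$$0\leq2h_{\theta+\alpha/2}=2h+(1-\cos\alpha)x-(\sin\alpha)y\quad\mbox{for all }\alpha.$$
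Taking $\sin\alpha=\pm\sqrt\ve$ with $|\alpha|\leq\pi/2$, we get
\begin{equation}\label{ydom}
\pm\sqrt\ve\,y\leq2h+\ve e .
\end{equation}
The matrix $h$ commutes with $a_\theta$, and its commutator with $a_{\theta+\pi/2}$ equals that of $d_0$. Hence $\Psi(h)\equiv h$ and $\Psi^2(h)\equiv h$. Moreover, $y=X+X^*$ with $X=a_\theta a_{\theta+\pi/2}$, so
$$yhy\leq2\,(XhX^*+X^*hX)\leq2\,\Psi^2(h).$$
Thus $\varphi_t(yhy)=O(\ve)$. By (\ref{ydom}), the Hermitian form $(X_1,X_2)\mapsto\sqrt\ve\,\varphi_t(X_1^*yX_2)$ is dominated by the positive form defined by $2h+\ve e$. The Cauchy--Schwarz inequality with $X_1=e$ and $X_2=y$ therefore gives
$$\sqrt\ve\,\varphi_t(y^2)\leq\varphi_t(2h+\ve e)^{1/2}\,\varphi_t(2yhy+\ve y^2)^{1/2}=O(\ve).$$
Put $\beta:=\ve^{1/4}$. Together with (\ref{xvar}), we have shown that
\begin{equation}\label{conc}
\varphi_t\big((x-Re)^2+y^2\big)=O(\beta^2).
\end{equation}

Next we use $\sigma<3/2$ to bound $R$ from below. We have
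$$(z^2)^*z^2\equiv z^*(2e-zz^*)z\geq\tfrac12z^*z,\qquad z^2(z^2)^*\equiv z(2e-z^*z)z^*\geq\tfrac12zz^* .$$
The average of the two left sides is $x^2+y^2$, so $\varphi_t(x^2+y^2)\geq\frac12-O(\ve)$. By (\ref{conc}), $R^2\geq\frac12-O(\beta)$. Hence $R\geq\frac12$.

Now define
$$H_\theta:=\beta^2e+(x_0-R\cos2\theta\;e)^2+(y_0-R\sin2\theta\;e)^2=\beta^2e+(x_\theta-Re)^2+y_\theta^2 .$$
By (\ref{conc}), uniformly in $t$,
\begin{equation}\label{clock}
\varphi_t(H_{-\omega t})=O(\beta^2).
\end{equation}
We claim that
\begin{equation}\label{inverse}
\frac1{2\pi}\int_0^{2\pi}H_\theta^{-1}\,d\theta\leq\frac C\beta\,e .
\end{equation}
On the set where $|\sin2\theta|\geq1/\sqrt2$, use $H_\theta^{-1}\leq(\beta^2e+(x_0-R\cos2\theta\;e)^2)^{-1}$. On this set the derivative of $R\cos2\theta$ is bounded away from zero. So the integral of $(\beta^2+(\alpha-R\cos2\theta)^2)^{-1}$ over it is $O(1/\beta)$, uniformly in $\alpha\in\R$. Now apply the spectral theorem to $x_0$. The complementary set is treated in the same way with $y_0$, and (\ref{inverse}) follows.

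Let $c$ be a primitive idempotent of $\V$ with $\rho(c)=\lambda_{\max}(\rho)$. For any $H>0$, the element $P_{H^{-1/2}}(c)\geq0$ has trace $\langle c,H^{-1}\rangle$, so $c\leq\langle c,H^{-1}\rangle H$. Using (\ref{mix}), (\ref{clock}), (\ref{inverse}) and the uniform distribution of $\omega T$, we obtain
$$\lambda_{\max}(\rho)-2\ve\leq\Ex\,\varphi_T(c)\leq O(\beta^2)\;\Ex\,\langle c,H_{-\omega T}^{-1}\rangle=O(\beta).$$

It remains to bound $1/(\tau\|L\|)$. Let $c'$ be the spectral idempotent of $y_0$ for the interval $[-C_1\beta,C_1\beta]$, where $C_1$ is a large absolute constant. Let $t$ be the least positive number with $R|\sin2\omega t|=2C_1\beta$. Then $t\leq\ell$ and $t=O(\beta/|\omega|)=O(\beta\tau)$. By (\ref{clock}) and Chebyshev's inequality, $\varphi(c')\geq\frac34$ and $\varphi_t(c')\leq\frac14$. Hence
$$\tfrac12\leq\|\Phi_t(c')-c'\|\leq t\|L\|=O(\beta\tau\|L\|).$$
We conclude that $\mu=O(\beta)$, that is, $\mu^4=O(\ve)$. Steps 4 and 5 together prove the proposition.
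\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (\ref{normal}), and let $\V_0$ be the complexification of $\ker\rho$. Apply Proposition \ref{key} with $n=\lceil\log_2(2C_0/m)\rceil$. It yields $\gamma\geq m/(2C_0n\tau)$, which is at least $2g$ if $\kappa$ is small enough. In other words,
$$\nn{L(z)-i\omega z}\geq2g\,\nn z\qquad(z\in\V_0,\ \omega\in\R).$$
So for $|\operatorname{Re}\zeta|\leq g$, the operator $L-\zeta I$ has an inverse of norm at most $1/g$ on $\V_0$. This proves the assertion about the eigenvalues, and it shows that $g<\|L\|$.

Now represent $\exp(-tL)$ on $\V_0$ by Cauchy's formula over the boundary of the region $\{\operatorname{Re}\zeta\geq g,\ |\zeta|\leq2\|L\|\}$. The segment has length at most $4\|L\|$, and the resolvent has norm at most $1/g$ on it. The arc has length at most $2\pi\|L\|$, and the resolvent has norm at most $1/\|L\|$ on it. Hence the norm of $\exp(-tL)$ on $\V_0$ is at most
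$$\Big(1+\frac{2\|L\|}{\pi g}\Big)e^{-gt}\leq\frac{2\|L\|}g\,e^{-gt}.$$
Since $\exp(-tL)-\Pi=\exp(-tL)(I-\Pi)$ and $\|I-\Pi\|\leq2$, the theorem follows.
\end{proof}

\subsection{Sharpness}
Let $\operatorname{gap}(L)$ denote the least real part of a nonzero eigenvalue of $L$.

\begin{theorem}\label{sharp}
{\it There is an absolute constant $\kappa'>0$ such that, for all $r\geq2$ and all strategies $\ox,\oy>0$ in $\mathcal H^r$,
$$\frac{\kappa'\,\delta(\rho)}{\log(2/\delta(\rho))}\;\leq\;\inf\big\{\operatorname{gap}(L):L\in Z(\ox,\oy),\ \|L\|\leq3,\ \tau(L)\leq2\big\}\;\leq\;\delta(\rho).$$
The left side is read as zero when $\delta(\rho)=0$.}
\end{theorem}

\begin{proof}
Write $\delta=\delta(\rho)$. For the transformations in question, $\mu\geq1/6$ and so $m\geq\delta/6^4$. The lower bound follows from Theorem \ref{main}.

For the upper bound we construct $L$ satisfying (\ref{normal}). We may take $\rho=\operatorname{diag}(p_1,\ldots,p_r)$ with decreasing entries. Let $A=\operatorname{diag}(1,0,1,0,\ldots)$, and let $S$ be the matrix with ones in the positions $(2j-1,2j)$, $j\leq r/2$, and zeros elsewhere. For Hermitian $x$, define
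$$f(x)=2\sum_{j\leq r/2}\sqrt{p_{2j-1}p_{2j}}\;x_{2j-1,2j},$$
$$E(x)=\rho(x)e+f(x)S+\overline{f(x)}S^*,\qquad D(x)=i(Ax-xA).$$
We have $|f(x)|\leq\|x\|$ for all $x$, and $|f(x)|\leq\rho(x)$ for $x\geq0$. As $\|\alpha S+\overline\alpha S^*\|=|\alpha|$, the map $E$ is unital and positive. The derivation $D$ has norm at most one. So $L:=D+I-E$ belongs to $Z(K)$ and satisfies $\|L\|\leq3$, $L(e)=0$ and $L^T(\rho)=0$.

Since $f(Dx)=if(x)$ and $f(Ex)=(1-\delta)f(x)$, we have
$$f(Lx)=(\delta+i)f(x).$$
Thus $\delta+i$ is an eigenvalue of $L$. If $\rho(x)=0$, the same identity gives $\|Ex\|=|f(x)|\leq\|Lx\|$. As $D$ generates isometries, $(I+D)^{-1}$ is a contraction, and so $\|x\|\leq\|Lx+Ex\|\leq2\|Lx\|$. Hence $\ker L=\R\,e$ and $\tau(L)\leq2$.
\end{proof}

The term $\mu^4$ in Theorem \ref{main} cannot be dropped, even for $Z$-matrices.

\begin{example}\label{cycle}
On $\V=\R^r$, take a positive probability vector $\rho=(p_1,\ldots,p_r)$ and put $L(x)_j=(x_j-x_{j+1})/p_j$, with indices modulo $r$. Then (\ref{normal}) holds and $\delta(\rho)=1$. Also $\tau\leq1$, since $\sum_j|x_j-x_{j+1}|\leq\|L(x)\|$.

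The eigenvalues $\zeta$ of $L$ are the roots of $\prod_j(1-p_j\zeta)=1$. Let $p_1=p$, let the other entries be equal, and let $r\to\infty$. The equation tends to $(1-p\zeta)e^{-(1-p)\zeta}=1$, which has a simple root $2\pi i+2\pi^2p^2+O(p^3)$ for small $p$. So $\operatorname{gap}(L)=O(p^2)$ for large $r$, whereas $\mu\geq p$. Consequently, $\mu^4$ cannot be replaced by $\mu^\alpha$ for any $\alpha<2$.
\end{example}

\section{Concluding remarks}
Over a symmetric cone, the optimal strategies of a completely mixed $Z$-transformation with value zero determine how many undamped frequencies the system (\ref{ode}) can have. Together with the norm of the group inverse, they also bound its rate of convergence from below, independently of the dimension.

Two features of Theorem \ref{main} may not be optimal. We do not know whether the logarithm can be removed, and Example \ref{cycle} only places the best exponent of $\mu$ between $2$ and $4$. Our proofs rely on the Jordan structure, and we have not treated self-dual cones that are not homogeneous.

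\end{document}
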